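\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\CC}{\mathfrak{C}}

\begin{document}
\title{More exercise dates, fewer paths: optimal rates of convergence for simulation based optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a stopping rule can be learned from $M$ simulated paths when there are $K$ exercise dates. For fixed $K$, Belomestny obtained the rate $M^{-(1+\alpha)/(2+\alpha(1+\rho))}$, where $\alpha$ is a margin exponent and $\rho$ an entropy exponent. We show that for diffusive paths additional dates make the problem easier. Under margin conditions modelled on smooth fit, the optimal rate for $\alpha\le1$, jointly in $M$ and $K$, is
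\[
M^{-\frac{1+\alpha}{2+\alpha\rho}}+\big(M\sqrt K\big)^{-\frac{1+\alpha}{2+\alpha(1+\rho)}} .
\]
It is attained by an algorithm that compares two rules at every date at which they disagree. For a parametric boundary the loss falls from $M^{-2/3}$ to $M^{-1}$ as $K$ grows, whereas the usual maximization of the Monte Carlo payoff can stay at $M^{-2/3}$ for every $K$. We apply the results to the American put.
\end{abstract}

\section{Introduction}
The holder of an American option must decide, at each of many dates, whether to take the current payoff or to wait. When several factors drive the payoff, this optimal stopping problem is usually solved by simulation. One fits a stopping rule on $M$ paths and evaluates it on $N$ fresh ones. The fit may go through continuation values, as in \citet{LS}. Alternatively one may fix a family of exercise regions and maximize the average payoff over it, as in \citet{A} and \citet{G}. The neural network methods of \citet{BCJ} and \citet{RST} descend from this second approach.

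Its accuracy was established by \citet{B}, who built on the work of \citet{MT} on classification. Call the difference between the optimal value and the value of the fitted rule its \emph{regret}. Under a margin condition with exponent $\alpha$ and an entropy condition with exponent $\rho<1$, the regret is at most of order
\begin{equation}\label{old}
M^{-\frac{1+\alpha}{2+\alpha(1+\rho)}},
\end{equation}
and with two exercise dates no method does better. In the standard case of $\alpha=1$ and a parametric family, this is $M^{-2/3}$, the square of the cube root rate of \citet{KP}. \citet{BBHPS} proved a rate of the same form for randomized rules, and for a backward algorithm a bound that grows with the number of dates. In these results the number of dates is either fixed or a cost.

American options, however, have very many dates, and one wants to know how many paths are needed then. We show that fewer are needed. For $K$ dates in a fixed time interval, and under the assumptions of Section~\ref{results}, the optimal rate is
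\begin{equation}\label{new}
M^{-\frac{1+\alpha}{2+\alpha\rho}}+\big(M\sqrt K\big)^{-\frac{1+\alpha}{2+\alpha(1+\rho)}} .
\end{equation}
The upper and lower bounds match up to constants that depend on neither $M$ nor $K$. Maximizing the average payoff does not attain \eqref{new}, so a different algorithm is required.

The reason is simple. Take two boundaries at distance $g$ in continuous time, one of them optimal. By smooth fit their values differ by about $g^2$. Their payoffs on a path differ by an amount of order one with probability about $g$. The comparison thus has mean $g^2$ and variance $g$, which gives $g\approx M^{-1/3}$. But it uses only the first visit of the path to the strip between the boundaries. A diffusive path crosses this strip about $1/g$ times, and both rules can be restarted on the same path at each crossing. The average of these comparisons has mean $g^2$ and variance $g^2$, which gives $g\approx M^{-1/2}$. The main work in the upper bound is to prove this for strips of random, varying width, uniformly in $K$.

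Restarting a path at each date is familiar from the backward algorithms of \citet{A} and \citet{BCJ}, which fit the dates separately. We pool the restarts over all dates and weight them by the inverse width of the strip. The comparisons are combined by a median-of-means tournament \citep{LM} in the minimax form of \citet{LL}, and complexity is measured by a local dimension in the spirit of \citet{Bi}. The closest fast rate we know is due to \citet{CDS}. For a scalar ergodic diffusion whose reward rate has a quadratic maximum, they obtain regret inversely proportional to the observation time, by inserting estimates into an explicit formula for mean hitting times. The gradient estimators of \citet{FH} also avoid the discontinuity of the average payoff, but use the transition law. Our algorithm sees only the paths, and it needs neither a Markov property nor a restriction on the dimension.

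\section{Main setup}
Let $K\ge2$, $h=K^{-1/2}$ and $t_k=kh^2$. Let $(\mathcal F_k)_{k=0}^K$ be a filtration, and write $\E_k$ for the conditional expectation given $\mathcal F_k$. We are given a square integrable adapted reward $Z_k$ and an adapted state $X_k=(U_k,\xi_k)$. Here $\xi_k$ is real and $U_k$ takes values in a measurable space $\mathcal U$. The usual case is $Z_k=G_k(X_k)$ with $X$ Markov. The problem is
\[
V^*=\sup_{1\le\tau\le K}\E Z_\tau .
\]
Let $V_k^*$ be the Snell envelope of $Z$. The advantage of continuing is
\[
\Gamma_k=\E_kV^*_{k+1}-Z_k\quad(k<K),\qquad \Gamma_K=0 .
\]
Then $V_k^*=Z_k+\Gamma_k^+$ and $V_k^*-\E_kV_{k+1}^*=\Gamma_k^-$. Optional sampling gives, for every stopping time $\tau\ge k$,
\begin{equation}\label{loss}
V_k^*-\E_kZ_\tau=\E_k\Big[\Gamma_\tau^++\sum_{j=k}^{\tau-1}\Gamma_j^-\Big].
\end{equation}
An identity of this kind is also the starting point of \citet{B}.

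A \emph{boundary} is a sequence $b=(b_0,\dots,b_K)$ of measurable functions $\mathcal U\to[0,1]$. We abbreviate $b_k(U_k)$ to $b_k$, and put
\[
\phi_k^b=\xi_k-b_k,\qquad \tau_k(b)=\min\{j\ge k:\phi_j^b\le0\}\wedge K .
\]
Many exercise regions have this form in suitable coordinates; see \citet{RST}. The regret of $b$ from date $k$, and its overall regret, are
\[
R_k(b)=V_k^*-\E_kZ_{\tau_k(b)}\ge0,\qquad R(b)=\E R_1(b)=V^*-\E Z_{\tau_1(b)} .
\]

We now describe the algorithm. Fix a finite set $\BB$ of boundaries and a set of dates $I\subset\{1,\dots,K-1\}$, called the \emph{window}. For $b,b'\in\BB$ define
\begin{equation}\label{T}
T(b,b')=h^2\sum_{k\in I}w_k\big(Z_{\tau_k(b)}-Z_{\tau_k(b')}\big),\qquad
w_k=\frac{\one\{b_k\wedge b_k'<\xi_k\le b_k\vee b_k'\}}{|b_k-b_k'|+h}.
\end{equation}
This is computed from one path in a single backward sweep. Let $n\le M$ be odd. From $M$ independent copies of $(X,Z)$ form $n$ disjoint blocks of size $\lfloor M/n\rfloor$. Let $\widehat T(b,b')$ be the median of the $n$ block averages of $T(b,b')$. The fitted boundary is
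\begin{equation}\label{est}
\widehat b\in\arg\min_{b\in\BB}\ \max_{b'\in\BB}\widehat T(b',b).
\end{equation}

\section{Main results}\label{results}
\paragraph{Definition}
Fix $L\ge1$, a resolution $\eps\in(0,1]$ and $\alpha\in(0,1]$. Put $p=1+1/\alpha\ge2$ and
\[
\|b-b'\|^p=h^2\sum_{k\in I}\E|b_k-b_k'|^p,\qquad
m(y)=\begin{cases}y^{p-1}(y+h),&y\ge0,\\ -|y|^{p-2}\,h\,(|y|\wedge h),&y<0.\end{cases}
\]
The function $m$ is nondecreasing. We say that $\BB$ has \emph{dimension} $D\ge1$ if, for all $r\ge2$, every $\|\cdot\|$-ball of radius $r\eps$ centred in $\BB$ contains at most $r^D$ elements of $\BB$. One can always take $D=1\vee\log_2|\BB|$. Let $I^+$ be the set of integers $j$ with $0\le t_j-t_k\le1/L$ for some $k\in I$. We require $I^+\subset\{1,\dots,K-1\}$.

\paragraph{Assumptions}
The first three conditions concern the paths.
\begin{itemize}
\item[(A1)] For $b\in\BB$ and $k<K$, the increment $\phi^b_{k+1}-\phi^b_k$ has, given $\mathcal F_k$, a density at most $Lh^{-1}e^{-|z|/(Lh)}$ and a mean at most $Lh^2$. For $k\in I^+$ the mean is also at least $-Lh^2$.
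\item[(A2)] The variables $a_k=|\E_k(Z_{k+1}-Z_k)|+\E_k(Z_{k+1}-Z_k)^2$ satisfy $a_k\le Lh^2$ for $k<K-1$, and $a_{K-1}\le L\min\{1,(\phi^b_{K-1})^++h\}$ for all $b\in\BB$.
\item[(A3)] For $k\in I$, the density of $\xi_k$ given $U_k$ lies between $1/L$ and $L$ on $[0,1]$.
\end{itemize}
The weaker bound on $a_{K-1}$ accommodates the kink of an option payoff. The other conditions say that some $\bar b\in\BB$ is optimal at resolution $\eps$. We write $\bar\phi=\phi^{\bar b}$.
\begin{itemize}
\item[(A4)] For $k\in I^+$ we have $\Gamma_k/m(\bar\phi_k)\ge1/L$ if $\eps<|\bar\phi_k|\le1$, and $|\Gamma_k|\le Lm(\eps)$ if $|\bar\phi_k|\le\eps$.
\item[(A5)] For $k\in I$ we have $\E_kR_{k+1}(\bar b)\le L\eps^p$.
\item[(A6)] For $1\le k<K$ we have $\Gamma_k^+\le L\,m(\bar\phi_k+\eps)^+$ and $\Gamma_k^-\le L\,m(\bar\phi_k-\eps)^-$.
\end{itemize}
For fixed $K$ we have $|m(y)|\asymp|y|^{1/\alpha}$ near zero, so $\alpha$ has the same meaning as in \eqref{old}. The case $\alpha=1$ is smooth fit. The time value then grows quadratically outside the stopping region, and waiting inside it costs a fixed amount per unit of time.

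\paragraph{Example}
Let $X$ be a nondegenerate Brownian motion with drift in $\mathbb R^d$, such as the vector of log-prices in a Black--Scholes model. Let $b_k(u)=b(t_k,u)$ with $\partial_tb$, $\nabla b$ and $\nabla^2b$ bounded. Given also $U_{k+1}$, the increment of $\phi^b$ is Gaussian, with variance of order $h^2$ and mean $O(|U_{k+1}-U_k|+h^2)$. This and It\^o's formula give (A1) with $L$ independent of $K$.

Next let $\CC$ be a class of boundaries containing a boundary $b^*$ with
\begin{equation}\label{exact}
0\le\frac{\Gamma_k}{m(\phi_k^{b^*})}\le L\quad(1\le k<K),\qquad
\frac{\Gamma_k}{m(\phi_k^{b^*})}\ge\frac1L\quad(k\in I^+,\ |\phi_k^{b^*}|\le2).
\end{equation}
Every $\eps/2$-net $\BB\subset\CC$ for the uniform norm then satisfies (A4) and (A6), with a larger $L$. Two classes are of particular interest. The first is the class $\CC_\gamma$ of time independent boundaries on $[0,1]^{d-1}$ whose H\"older norm of order $\gamma$ is at most one. It has nets with $D\le A\eps^{-\rho}$, where $\rho=(d-1)/\gamma$ \citep[Section 8.2]{D}. The second is a \emph{regular parametric family} $(b^\theta)$, by which we mean that $\theta$ ranges over a bounded Euclidean set and
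\[
|\theta-\theta'|\asymp\|b^\theta-b^{\theta'}\|\asymp\sup|b^\theta-b^{\theta'}| .
\]
A maximal separated set of parameters then gives a net with bounded $D$, so $\rho=0$.

\medskip
Below, $c$ and $C$ denote positive constants. They depend only on $L$ and $\alpha$, and on $A,\rho,\gamma,d$ where these occur. They never depend on $M$, $K$ or $\eps$.

\begin{thm}\label{bound}
Assume (A1)--(A5). Let $n$ be the smallest odd integer with $n\ge2(D+p+1)$, and suppose that
\begin{equation}\label{size}
M\eps^{2p-1}\ge n(\eps+h).
\end{equation}
Then $\P(\|\widehat b-\bar b\|>Cu\eps)\le u^{-p-1}$ for all $u\ge1$. In particular $\E\|\widehat b-\bar b\|^p\le C\eps^p$.
\end{thm}

Suppose that $D\le A\eps^{-\rho}$ with $\rho\ge0$, and put
\[
\eps_{M,K}=\max\big\{M^{-1/(2p-2+\rho)},\ (h/M)^{1/(2p-1+\rho)}\big\}.
\]
Then $M\eps_{M,K}^{2p-1+\rho}=\eps_{M,K}\vee h$. Hence \eqref{size} holds for $\eps=C_1\eps_{M,K}$ with a large constant $C_1$, and $\eps\le1$ once $M$ exceeds a constant. The quantity $\eps_{M,K}^p$ is the larger of the two terms in \eqref{new}.

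\begin{thm}\label{regret}
In Theorem~\ref{bound}, replace (A5) by (A6) together with one of the following conditions, required for all $b\in\BB$.
\begin{itemize}
\item[(i)] $\sup_{k,u}|b_k(u)-\bar b_k(u)|\le L\|b-\bar b\|$.
\item[(ii)] $\max_k\E|b_k-\bar b_k|^p\le L\|b-\bar b\|^p$. For all $k\ge1$, the density of $\xi_k$ given $U_k$ is at most $L$, and $\phi^b_{k-1}-\phi^b_k$ satisfies the two upper bounds of (A1) conditionally on $X_k,\dots,X_K$.
\end{itemize}
Then $\E R(\widehat b)\le C\eps^p$. For $D\le A\eps^{-\rho}$ and $\eps=C_1\eps_{M,K}$ this gives
\[
\E R(\widehat b)\le C\Big[M^{-\frac{1+\alpha}{2+\alpha\rho}}+\big(M\sqrt K\big)^{-\frac{1+\alpha}{2+\alpha(1+\rho)}}\Big].
\]
\end{thm}

\begin{rem}
The lower bounds in (A3) and (A4) are needed only near the window. This matters because they typically fail at time zero or at maturity. Theorem~\ref{bound} allows classes that are nonparametric in both time and space. The regret depends on all dates, so Theorem~\ref{regret} also asks that the window determine the boundary. This holds for regular parametric families. If the laws of the $U_k$ are comparable and $|I|\asymp K$, it also holds for time independent classes.
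\end{rem}

\begin{rem}
In the Brownian example, the last two requirements of (ii) hold if $X_0$ has a density with Lipschitz logarithm. Every $X_k$ then has such a density, and the density of a reversed step $z$ differs from a Gaussian one by a factor $e^{O(|z|+h)}$.
\end{rem}

Neither term of the rate can be improved, whatever the relation between $M$ and $K$.

\begin{thm}\label{lower}
Fix $\alpha\in(0,1]$, $\gamma>0$ and $d\ge1$, and let $\rho=(d-1)/\gamma$. There are constants $L$ and $c$ such that for all $M\ge1$ and $K\ge2$ there is a finite set $\mathcal P$ of laws of $(X,Z)$ with the following properties.
\begin{itemize}
\item[(a)] Each law has an optimal boundary in $\CC_\gamma$. With $I=\{1,\dots,\lfloor K/2\rfloor\}$, it satisfies (A1)--(A4), (A6) and (ii) for every $\eps\in[\eps_{M,K},1]$ and every $\eps/2$-net $\BB\subset\CC_\gamma$. If $\alpha=1$, it also satisfies \eqref{exact}.
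\item[(b)] Every stopping rule $\widehat\tau$ constructed from $M$ independent paths, whether or not it is given by a boundary, satisfies
\[
\max_{\P\in\mathcal P}\big(V^*-\E Z_{\widehat\tau}\big)\ge c\Big[M^{-\frac{1+\alpha}{2+\alpha\rho}}+\big(M\sqrt K\big)^{-\frac{1+\alpha}{2+\alpha(1+\rho)}}\Big].
\]
\end{itemize}
\end{thm}

The usual algorithm misses the gain, even with a single parameter.

\begin{prop}\label{erm}
Let $\alpha=1$, $I=\{1,\dots,\lfloor K/2\rfloor\}$, and let $\CC$ consist of the constant boundaries $\beta\in[0,1]$. For every $K\ge2$ there is a law that satisfies (A1)--(A3) and \eqref{exact} with an absolute constant $L$, and has the following property. For all $M\ge1$, every measurable maximizer $\widetilde\beta$ of the average of $Z_{\tau_1(\beta)}$ over $M$ paths satisfies $\E R(\widetilde\beta)\ge cM^{-2/3}$.
\end{prop}

\paragraph{Discussion}
For $\alpha=1$ and a regular parametric family, the regret of \eqref{est} is at most of order $M^{-2/3}(K\wedge M)^{-1/3}$. It is below the error $N^{-1/2}$ of the final evaluation when
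\[
M\asymp N^{1/2}+N^{3/4}K^{-1/2}.
\]
For fixed $K$ this is the choice $M\asymp N^{3/4}$ of \citet{B}, and for $K\ge\sqrt N$ it is $M\asymp\sqrt N$. In the American limit the rate beats $M^{-1/2}$ for all $\rho<2$, whereas \eqref{old} does so only for $\rho<1$.

Our assumptions are stronger than those behind \eqref{old}, since we use diffusive paths and an upper bound on $\Gamma$. For $\alpha=1$ the rate is minimax over a class of laws that does not depend on $M$. For $\alpha<1$ it is minimax under the stated assumptions at resolution $\eps$. As in \citet{B}, the results concern the number of paths. We do not claim that the search in \eqref{est} is cheap for large classes.

\section{Applications}\label{appl}
We apply Theorem~\ref{bound} to the American put with strike $\kappa$ and maturity $1$, in the Black--Scholes model with interest rate $r>0$ and no dividends. Let $S_t$ be the stock price, with $S_0$ fixed. Let $v(t,s)$ be the option price and $B^*(t)$ the exercise boundary. Constants in this section and in its proof may depend on the model, the window and the chosen family. We use the following known facts.
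\begin{itemize}
\item[(F1)] $B^*$ is nondecreasing with values in $[B_\infty,\kappa]$, where $B_\infty>0$ is the perpetual boundary. It is convex \citep{Ek,CCJZ}. Also $\kappa-B^*(t)\le A(1-t)^{1/3}$ for some $A$, by the asymptotics of \citet{BBRS}.
\item[(F2)] The process $e^{-rt}v(t,S_t)+\int_0^tr\kappa e^{-ru}\one\{S_u\le B^*(u)\}\,du$ is a martingale.
\item[(F3)] $v$ is nonincreasing in both variables. For $t<1$ it is positive, continuously differentiable in $s$ and locally Lipschitz in $t$, and it solves the Black--Scholes equation for $s>B^*(t)$.
\end{itemize}
For (F2) and (F3) see \citet[Section 25]{PS} and \citet{JLL}.

Let $\lambda(s)$ be the affine function of $\log s$ with $\lambda(B_\infty)=1/2$ and $\lambda(\kappa)=1$. Put $\xi_k=\lambda(S_{t_k})$ and $b^*=\lambda\circ B^*$. Let $\CC$ consist of all $\lambda\circ B$, where $B$ has the properties listed in (F1). Take an $\eps/4$-net of $\CC$, or of a subfamily containing $b^*$, and let $\BB$ consist of the functions
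\[
t\mapsto b\big(t\wedge(1-\eps^2)\big)-\eps/4
\]
with $b$ in the net. Let $I$ be the set of dates in a fixed interval $[t',t'']\subset(0,1)$.

\begin{cor}\label{put}
Let $M$ be large and $K\ge M^2$.
\begin{itemize}
\item[(a)] For the whole class $\CC$ and a suitable $\eps\asymp M^{-2/5}$, we have $\E\|\widehat b-b^*\|^2\le CM^{-4/5}$.
\item[(b)] For a regular parametric subfamily containing $b^*$ and a suitable $\eps\asymp M^{-1/2}$, we have $\E\|\widehat b-b^*\|^2\le C/M$. Moreover there is $C_2$ such that, for $u\ge1$ and with probability at least $1-u^{-3}$, the value of the boundary $\widehat b-C_2u\eps$ is within $Cu^2/M$ of the American price.
\end{itemize}
\end{cor}

Thus the shape constraints (F1) alone give a better exponent for the squared error than the cube root rate gives for one unknown parameter.

\section{Proof of main results}
The lemmas used here are proved in Section~\ref{aux}.

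\subsection{Proof of Theorem~\ref{bound}}
Lemmas~\ref{mean} and~\ref{var} give, for $b\in\BB$,
\begin{equation}\label{mv}
\E T(\bar b,b)\ge c_0\|b-\bar b\|^p-C\eps^p,\qquad
\E T(\bar b,b)^2\le C\|b-\bar b\|\big(\|b-\bar b\|+h\big).
\end{equation}
By \eqref{size} we have $M\ge n$, so each block has at least $M/(2n)$ paths. Let $r\ge2$ and $\|b-\bar b\|\le r\eps$. By \eqref{size} and \eqref{mv}, a block average of $T(\bar b,b)$ has variance at most $Cr^2\eps^{2p}$. It therefore falls below
\begin{equation}\label{level}
\E T(\bar b,b)-c_02^{-p-1}(r\eps)^p
\end{equation}
with probability at most $Cr^{2-2p}\le Cr^{-2}$. The median falls below \eqref{level} only if at least half of the blocks do. For $r$ above a constant, this has probability at most $2^n(Cr^{-2})^{n/2}\le r^{-n/2}$. The probability that it happens for some $b$ in the ball is at most $r^{D-n/2}\le r^{-p-1}$.

Let $u$ exceed that constant, and apply this to $r=2^iu$ for all $i\ge0$. For each $b$ use the smallest such $r$ with $\|b-\bar b\|\le r\eps$. It satisfies $(r\eps)^p\le2^p\|b-\bar b\|^p+(u\eps)^p$. Hence, with probability at least $1-2u^{-p-1}$,
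\[
\widehat T(\bar b,b)\ge\tfrac12c_0\|b-\bar b\|^p-C(u\eps)^p\qquad\text{for all }b\in\BB .
\]
Since $n$ is odd, $\widehat T$ is antisymmetric. On this event, \eqref{est} therefore gives
\[
\widehat T(\bar b,\widehat b)\le\max_{b'}\widehat T(b',\widehat b)\le\max_{b'}\widehat T(b',\bar b)\le C(u\eps)^p .
\]
The last two displays imply $\|\widehat b-\bar b\|\le Cu\eps$. Replacing $u$ by a constant multiple gives the claim for all $u\ge1$. \qed

\subsection{Proof of Theorem~\ref{regret}}
Lemma~\ref{reg}(a) with $b=\bar b$ gives (A5) with a larger constant. Increasing $L$ only weakens the assumptions, so Theorem~\ref{bound} applies. Under (i), Lemma~\ref{reg}(a) with $k=0$ gives $R(b)\le C(\|b-\bar b\|^p+\eps^p)$ for all $b\in\BB$. Under (ii), Lemma~\ref{reg}(b) gives the same bound. Take $b=\widehat b$ and integrate. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{prooflower}
We prescribe $\Gamma$ and construct a reward that produces it. The aim is to move the boundary by $\delta$ while changing the drift of the reward as little as possible. When $\delta$ is much smaller than $h$, we spread this change over the excursion that follows a visit to the boundary.

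\emph{Step 1. The paths.} Let $U_k=U$ be uniform on $[0,1]^{d-1}$. Let $\xi_0$ have density $\frac14e^{-|x|/2}$, and let the increments of $\xi$ have density $(2h)^{-1}e^{-|z|/h}$. Let $\zeta_k$ be standard normal. All these variables are independent. Write $x_k=\xi_k-1/2$, and let $\Pi$ be the transition operator of the walk.

Condition (A1) is clear. The density $\pi_k$ of $\xi_k$ is at most $1/4$, is at least $c$ on $[0,1]$, and satisfies $\pi_k(x+z)\le e^{|z|/2}\pi_k(x)$. This gives (A3). A reversed step from $\xi_k=x$ has density
\[
(2h)^{-1}e^{-|z|/h}\,\pi_{k-1}(x+z)/\pi_k(x),\qquad\text{where }\pi_k(x)\ge\tfrac23\pi_{k-1}(x).
\]
This density is at most $h^{-1}e^{-|z|/(2h)}$. Its mean is $O(h^2)$, because $|\pi_{k-1}(x+z)/\pi_{k-1}(x)-1|\le|z|e^{|z|/2}$. Since $h^2|I|\ge1/3$, condition (ii) holds for time independent boundaries.

Given bounded variables $\Psi_k$ that are functions of $(U,\xi_0,\dots,\xi_k)$, define $Z_0=0$ and
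\begin{equation}\label{model}
\Gamma_k=(1-t_k)\Psi_k,\qquad Z_{k+1}-Z_k=\Gamma_k-\E_k\Gamma_{k+1}^++h\zeta_{k+1}.
\end{equation}
Backward induction shows that $Z+\Gamma^+$ is the Snell envelope of $Z$, and that $\Gamma$ is its advantage process. The drift of $Z$ is
\begin{equation}\label{drift}
\E_k(Z_{k+1}-Z_k)=h^2\Psi_k+(1-t_{k+1})\big(\Psi_k-\E_k\Psi_{k+1}^+\big).
\end{equation}

\emph{Step 2. A profile.} Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Put
\[
\psi(x)=h^2(e^{x/h}-1)\quad(x\le0),\qquad \psi(x)=\int_0^x(h+z)\chi(z)\,dz\quad(x>0).
\]
This is a nondecreasing $C^2$ function, bounded and Lipschitz uniformly in $h$. The ratio $|x|^{p-2}\psi(x)/m(x)$ is at most $C$ everywhere and at least $c$ for $x\le3$. We have $\psi-h^2\psi''-\psi^+=-h^2f_0$, where $f_0=1$ on $(-\infty,0]$ and $f_0=\psi''$ on $(0,\infty)$. The step density is the Green function of $1-h^2d^2/dx^2$. Therefore
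\begin{equation}\label{profile}
\psi-\Pi\psi^+=h^2f,
\end{equation}
where $f=-\Pi f_0$ is bounded and Lipschitz uniformly in $h$.

\emph{Step 3. Moving the boundary.} Let $0<\delta\le1/4$, and let $\theta=\theta(U)$ satisfy $|\theta|\le\delta$. We construct $J_k\in\{0,1\}$, not depending on $\theta$, and $Y_k$ such that
\begin{gather}
c\le Y_k/\psi(x_k-\theta)\le C,\qquad |Y_k-\psi(x_k-\theta J_k)|\le C\delta^2,\label{Y1}\\
Y_k-\E_kY_{k+1}^+=h^2f(x_k-\theta J_k),\qquad h^2\sum_{k<K}\E J_k\le\frac{C\delta}{\delta\vee h}.\label{Y2}
\end{gather}
Let $c_1$ be a small constant, fixed below. If $\delta>c_1h$, take $J_k=1$ and $Y_k=\psi(x_k-\theta)$.

Suppose now that $\delta\le c_1h$. Put $J_{-1}=0$. Let $J_k=1$ if $|x_k|\le2\delta$, let $J_k=0$ if $x_k<-2\delta$, and let $J_k=J_{k-1}$ if $x_k>2\delta$. Define $\Delta(x)=\psi^+(x-\theta)-\psi^+(x)$ for $x\le2\delta$. For $x>2\delta$ let $\Delta(x)$ be the constant
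\[
\bar\Delta=h^{-1}\int_{-\infty}^{2\delta}\Delta(z)e^{(z-2\delta)/h}\,dz .
\]
On $(-\infty,2\delta]$ we have $|\Delta|\le C\delta h\,\one_{[-\delta,2\delta]}$. Hence $|\bar\Delta|+|\Pi\Delta|\le C\delta^2$. By the lack of memory of the exponential law, $\Pi\Delta(x)=\bar\Delta$ for $x>2\delta$. Set
\[
Y_k=\psi(x_k-\theta)\ \text{ if }J_k=1,\qquad Y_k=\psi(x_k)+\Pi\Delta(x_k)\ \text{ if }J_k=0 .
\]
If $J_k=0$, then $|x_k|>2\delta$, and so $|\psi(x_k)|\ge c\delta h$. For small $c_1$ this is at least $2|\Pi\Delta|$, and \eqref{Y1} follows.

In particular $Y_{k+1}^+=0$ if $x_{k+1}<-2\delta$. Checking the three ranges of $x_{k+1}$, we find that $Y_{k+1}^+$ equals $\psi^+(x_{k+1}-\theta)$ if $J_k=1$, and equals $(\psi^++\Delta)(x_{k+1})$ if $J_k=0$. With \eqref{profile}, this proves the identity in \eqref{Y2}.

Finally, the expected number of $k<K$ with $|x_k|\le2\delta$ is at most $K\delta$. Apply Lemma~\ref{walk}(c) to $x_j+2\delta$ from each such date. The expected time, in units of $t$, until $J$ returns to zero or maturity is reached is at most $Ch$. So $h^2\sum_k\E J_k\le CK\delta h=C\delta/h$, which completes \eqref{Y2}.

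\emph{Step 4. The laws.} Put $s(x)=\operatorname{sgn}(x)(|x|-2\delta)^+$ and
\[
\psi_0(x)=(\tanh|s(x)|)^{p-2}\psi(s(x)),\qquad \Psi_k=\delta^{p-2}Y_k+\psi_0(x_k).
\]
The two terms of $\Psi_k$ never have opposite signs, so their positive parts add. We have $\psi_0^-\le h^2$. Also $\psi_0^+$ is a function with Lipschitz derivative plus $h$ times a Lipschitz function, with uniform constants. Hence $|\psi_0-\Pi\psi_0^+|\le Ch^2$. The function $\psi_0$ does not depend on $\theta$. By \eqref{drift}, \eqref{Y1} and \eqref{Y2}, the drift of $Z$ equals $h^2F_k^\theta$ with
\begin{equation}\label{F}
|F_k^\theta|\le C,\qquad |F_k^\theta-F_k^{\theta'}|\le C\delta^{p-1}(J_k+\delta)\,\one\{\theta(U)\ne\theta'(U)\}.
\end{equation}
In particular (A2) holds.

Write $y=x_k-\theta$. Then $\Psi_k$ has the sign of $y$, so $1/2+\theta$ is an optimal boundary. For $|y|\le2$ we have $\Psi_k/m(y)\ge c$: use the first term of $\Psi_k$ if $|y|\le8\delta$, and the second otherwise. Since $|s(x_k)|\le|y|$, we also have $|\Psi_k|\le C(|y|+\delta)^{p-2}|\psi(y)|$. These bounds give (A4) and (A6) whenever $\delta\le\eps/2$ and $|\bar b-1/2-\theta|\le\eps/2$. For $p=2$ they give \eqref{exact}.

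Let $q=\lceil\eps_{M,K}^{-1/\gamma}\rceil$ and $\delta=c_2\eps_{M,K}$. Fix a smooth function $0\le\varphi\le1$, supported in the open unit cube and equal to one on $[1/4,3/4]^{d-1}$. For signs $\omega_i=\pm1$, indexed by $i\in\{0,\dots,q-1\}^{d-1}$, put
\[
\theta_\omega(u)=\delta\sum_i\omega_i\,\varphi(qu-i).
\]
For $d=1$ this means $\theta=\pm\delta$. If $c_2$ is small, then $1/2+\theta_\omega\in\CC_\gamma$. The corresponding laws $\P_\omega$ form $\mathcal P$, and (a) is proved.

\emph{Step 5. The bound.} We use Assouad's method. Put $\ell_\omega(k)=\Gamma_k^++\sum_{1\le j<k}\Gamma_j^-$, computed on the fresh path to which $\widehat\tau$ is applied. It depends only on the $X$-part of that path, whose law does not depend on $\omega$. By \eqref{loss}, the regret is $\E_\omega\ell_\omega(\widehat\tau)$.

Let $\omega$ and $\omega'$ differ only at $i$. Given $X$, the Kullback--Leibler divergence between the two laws of $Z$ is $\frac12h^2\sum_k(F_k^{\theta_\omega}-F_k^{\theta_{\omega'}})^2$, which is at most $C$. By \eqref{F} and \eqref{Y2}, the divergence between the two laws of the training sample is at most
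\[
CMq^{-(d-1)}\frac{\delta^{2p-1}}{\delta\vee h}\le C .
\]
Condition on the $X$-part of the fresh path. The remaining data, including the fresh rewards, have two laws with divergence at most $C$. Two laws with divergence $\mathcal K$ have a common part of mass at least $\frac12e^{-\mathcal K}$ \citep[Lemma 2.6]{Ts}. Hence
\[
\E_\omega[\ell_\omega(\widehat\tau)\mid X]+\E_{\omega'}[\ell_{\omega'}(\widehat\tau)\mid X]\ge c\min_{1\le k\le K}\big(\ell_\omega(k)+\ell_{\omega'}(k)\big).
\]
If $\varphi(qU-i)=1$, the two boundaries are $1/2\pm\delta$. By \eqref{Y1} and Lemma~\ref{two}, the right side then has mean at least $c\delta^p$ given $U$. The events $\{\varphi(qU-i)=1\}$ are disjoint and have total probability at least $2^{-(d-1)}$. Summing over $i$ and averaging over $\omega$, we find that the average regret is at least $c\delta^p$. This proves (b). \qed

\subsection{Proof of Proposition~\ref{erm}}
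Use \eqref{model} with $d=1$ and $\Psi_k=\psi(x_k)$. The assumptions follow from Steps 1 and 2 above, with $b^*=1/2$. Write $\tau(\beta)=\tau_1(\beta)$. We first show that
\begin{equation}\label{quad}
R(\beta)\asymp(\beta-\tfrac12)^2,\qquad h^2\E[\tau(\beta)-\tau(\beta')]\asymp\beta'-\beta\quad(0\le\beta<\beta'\le1).
\end{equation}
The upper bound on $R$ is Lemma~\ref{reg}(a) with $\eps\to0$. For the lower bound, apply Lemma~\ref{two} to the processes $(1-t_k)\psi(\xi_k-1/2)$ and $(1-t_k)\psi(\xi_k-\beta)$, at the midpoint of $1/2$ and $\beta$ and with $\delta=|\beta-1/2|/2$. The loss of the second process vanishes at $\tau(\beta)$. Next,
\[
\tau(\beta)-\tau(\beta')=\sum_{k=1}^{K-1}\one\Big\{\beta<\min_{1\le j\le k}\xi_j\le\beta'\Big\}.
\]
Each minimum is $\xi_0$ plus an independent variable with bounded second moment. Its density on $[0,1]$ is therefore between $c$ and $1/4$, and \eqref{quad} follows.

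Let $\mathcal M$ be the martingale in the Doob decomposition of $(V_k^*)_{k\ge1}$, with $\mathcal M_1=0$. Then $Z_\tau=V_1^*+\mathcal M_\tau-\ell(\tau)$, where $\ell\ge0$ is as in Step 5 and $\ell(\tau(1/2))=0$. The increments of $\mathcal M$ are $h\zeta_{k+1}+\Gamma_{k+1}^+-\E_k\Gamma_{k+1}^+$, and their conditional variance is at most $Ch^2$. Let $F(\beta)$ be the sum of $Z_{\tau(\beta)}-Z_{\tau(1/2)}$ over the $M$ paths, and put $r=\frac12M^{-1/3}$.

The sum of $\mathcal M_{\tau(\beta)}$ over the paths is a martingale as $\beta$ decreases. For $0<\eta<1$, Doob's inequality and \eqref{quad} give
\begin{equation}\label{near}
\P\Big(\sup_{|\beta-1/2|\le\eta r}F(\beta)\ge\sqrt{Mr}\Big)\le C\eta .
\end{equation}
Given the paths of $\xi$, the variable $F(1/2-r)$ is Gaussian, with some mean $Q$ and variance $\Sigma$. By \eqref{quad}, $\E|Q|\le C\sqrt{Mr}+CMr^2\le C\sqrt{Mr}$. The variance $\Sigma$ is the sum of $h^2(\tau(1/2-r)-\tau(1/2))$ over the paths. Its terms are independent and lie in $[0,1]$, and $\E\Sigma\asymp Mr\ge1/2$.

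By the Paley--Zygmund and Markov inequalities, with probability at least $c$ we have both $\Sigma\ge cMr$ and $|Q|\le C\sqrt{Mr}$. Hence $F(1/2-r)\ge\sqrt{Mr}$ with probability at least some $c_3>0$. Choose $\eta$ so that the bound in \eqref{near} is at most $c_3/2$. Then $\P(|\widetilde\beta-1/2|>\eta r)\ge c_3/2$, and \eqref{quad} completes the proof. \qed

\subsection{Proof of Corollary~\ref{put}}
We verify (A1)--(A5) with $p=2$. We may take $\eps\ge M^{-1/2}$, so that $h\le\eps^2$.

Let $G$ be a bounded function of $\xi$ with two bounded derivatives, equal to $\kappa-S$ for $\xi\le3$ and negative for $\xi>3$. Take $Z_k=e^{-rt_k}G(\xi_k)$ for $k<K$, and $Z_K=e^{-r}G(\xi_K)^+$. This differs from the put payoff only out of the money before maturity. It changes neither the Snell envelope, nor the payoff of any boundary, nor $T$. Since $G(\xi)^-\le C\min\{1,(\xi-1)^+\}$, condition (A2) holds.

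By convexity, the slopes of the elements of $\BB$ lie in $[0,C\eps^{-2}]$, and in $[0,C]$ near the window. The increments of $\phi^b$ are thus Gaussian, with variance of order $h^2$ and mean in $[-Ch,Ch^2]$. Near the window the mean is $O(h^2)$. This gives (A1), and (A3) is clear.

There is $\bar b\in\BB$ with $\bar b\le b^*$ everywhere and $\bar b\ge b^*-\eps/2$ on $[0,1-\eps^2]$. Rounding the optimal American exercise time up to the next date, and using Jensen's inequality, gives
\begin{equation}\label{berm}
0\le e^{-rt_k}v(t_k,S_{t_k})-V_k^*\le r\kappa h^2 .
\end{equation}
Let $\sigma$ be the volatility. For $s>B^*(t)$ we have $\frac12\sigma^2s^2v_{ss}=rv-rsv_s-v_t$. By (F3), this lies between two positive constants when $s$ is bounded and $t$ stays away from $1$. Smooth fit then gives $v(t,s)-(\kappa-s)\asymp((s-B^*(t))^+)^2$ on such sets.

Let $k\in I^+$. Since $\Gamma_k^+=V_k^*-Z_k$, we obtain from \eqref{berm} that $\Gamma_k\ge c\bar\phi_k^2$ if $\eps<\bar\phi_k\le1$, and that $\Gamma_k\le C\eps^2$ if $|\bar\phi_k|\le\eps$. Also $\Gamma_k\ge\E_k(Z_{k+1}-Z_k)\ge-Ch^2$. If $\bar\phi_k<-\eps$, then $Z_k=e^{-rt_k}v(t_k,S_{t_k})$, and (F2) and \eqref{berm} give $\Gamma_k\le-ch^2$. This proves (A4).

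Now let $b$ be an element of $\BB$ minus a nonnegative constant. Suppose that $b\le b^*$, and that $b\ge b^*-y$ on $[0,1-\eps^2]$ for some $y\ge\eps$. At $\tau=\tau_k(b)$ the reward equals the discounted American price. For $u\in[t_j,t_{j+1}]$ with $u\le1-\eps^2$, the exponential Markov inequality gives $\P(S_u\le B^*(u)\mid\mathcal F_j)\le Ce^{-\phi_j^b/y}$. By (F2) and Lemma~\ref{walk}(a),
\begin{equation}\label{late}
e^{-rt_k}v(t_k,S_{t_k})-\E_kZ_\tau\le C\eps^2+Ch^2\E_k\sum_{j=k}^{\tau-1}e^{-\phi_j^b/y}\le Cy^2 .
\end{equation}
With $b=\bar b$ and $y=\eps$, this proves (A5).

It remains to bound $D$. Convex functions on $[0,1]$ whose size and Lipschitz constant are at most $a$ have uniform $\eps$-entropy at most $C(a/\eps)^{1/2}$ \citep{Br}. After rescaling time, this applies to $B-\kappa$ on $[1-2^{-j},1-2^{-j-1}]$ with $a=C2^{-j/3}$. Summing over $j\ge0$ gives $D\le C\eps^{-1/2}$ in case (a). In case (b), $D$ is bounded. Theorem~\ref{bound} now gives both bounds on $\E\|\widehat b-b^*\|^2$. In case (b) it also gives $\sup|\widehat b-\bar b|\le C_2u\eps$ with probability at least $1-u^{-3}$. Apply \eqref{late} to $b=\widehat b-C_2u\eps$ with $k=1$, and use (F2) on $[0,t_1]$. \qed

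\section{Auxiliary results}\label{aux}
The first lemma collects the properties of a diffusive walk killed at zero.

\begin{lem}\label{walk}
Let $(\phi_j)_{j=0}^N$, with $N\le K$, be adapted to some filtration. Suppose that its increments satisfy the two upper bounds of (A1) in that filtration. Let $\phi_0>0$ and $\tau=\min\{j:\phi_j\le0\}\wedge N$. Then
\begin{itemize}
\item[(a)] $h^2\E_0\sum_{j<\tau}e^{-\phi_j/y}\le Cy(\phi_0\wedge y+h)\le Cy^2$ for all $y\ge h$;
\item[(b)] $\E_0[\phi_\sigma^+\wedge1]\le C(\phi_0+h)$ for every stopping time $\sigma\le\tau$;
\item[(c)] $h^2\E_0\tau\le C(\phi_0+h)$.
\end{itemize}
\end{lem}

\begin{proof}
Put $y_0=1/(192L^3)$. The left sides are at most one, so we may assume $2Lh\le y_0$. Let $2Lh\le y\le y_0$. Each increment $z$ has $|z|\ge h/(4L)$ with conditional probability at least $1/2$. From $e^{-x}\ge1-x+(x^2\wedge1)/3$ we get
\[
\E_je^{-z/y}\ge1-\frac{Lh^2}{y}+\frac{h^2}{96L^2y^2}\ge1+c\,\frac{h^2}{y^2}.
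\]
Summing the increments of $e^{-\phi_j/y}$ up to $\sigma$ gives
\begin{equation}\label{lyap}
c\,\frac{h^2}{y^2}\E_0\sum_{j<\sigma}e^{-\phi_j/y}+\E_0\big[1-e^{-\phi_\sigma^+/y}\big]\le\frac{\phi_0\wedge y}{y}+\E_0\big[e^{\phi_\tau^-/y}-1\big].
\end{equation}
On $(0,\infty)$ the overshoot $\phi_\tau^-$ has density at most $SLh^{-1}e^{-x/(Lh)}$, where $S=\E_0\sum_{j<\tau}e^{-\phi_j/(Lh)}\le K$. Take $y=2Lh$ and $\sigma=\tau$ in \eqref{lyap}, and split the last expectation at $\phi_\tau^-=\lambda y$. This gives
\[
cS\le1+e^\lambda+2L^2e^{-\lambda}S .
\]
A large constant $\lambda$ yields $S\le C$. The last term of \eqref{lyap} is therefore at most $Ch/y$ for all $y\ge2Lh$.

This proves (a) for $2Lh\le y\le y_0$, and the case $y=y_0$ proves (b). Part (c) follows from these two facts and
\[
h^2\tau\le e\,h^2\sum_{j<\tau}e^{-\phi_j/y_0}+\one\{\phi_j>y_0\text{ for some }j\le\tau\}.
\]
Finally, (a) follows for $y<2Lh$ by monotonicity, and for $y>y_0$ from (c) and $h^2\tau\le1$.
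\end{proof}

For a boundary $b$, put $\Lambda_j(b)=\Gamma_j^+\one\{\phi_j^b\le0\}+\Gamma_j^-\one\{\phi_j^b>0\}$. Then \eqref{loss} reads
\begin{equation}\label{Rk}
R_k(b)=\E_k\sum_{j=k}^{\tau_k(b)}\Lambda_j(b).
\end{equation}

\begin{lem}\label{mean}
Under (A1) and (A3)--(A5), $\E T(\bar b,b)\ge c\|b-\bar b\|^p-C\eps^p$ for all $b\in\BB$.
\end{lem}

\begin{proof}
Since $w_k$ is $\mathcal F_k$-measurable,
\[
\E T(\bar b,b)=h^2\sum_{k\in I}\E\big[w_k\big(R_k(b)-R_k(\bar b)\big)\big].
\]
Fix $k\in I$ and put $g=|b_k-\bar b_k|$. If $w_k>0$, then $|\bar\phi_k|\le1$. In that case \eqref{Rk}, (A4) and (A5) give $R_k(\bar b)\le Lm(\eps)\one\{|\bar\phi_k|\le\eps\}+L\eps^p$. By (A3),
\[
\E[w_kR_k(\bar b)\mid U_k]\le L^2m(\eps)\frac{g\wedge\eps}{g+h}+L^2\eps^p\le2L^2\eps^p .
\]

We claim that $R_k(b)\ge c\,m(g)$ if $g\ge6\eps$ and $\xi_k$ lies in the middle third between $b_k$ and $\bar b_k$. By (A3), the claim gives $\E[w_kR_k(b)\mid U_k]\ge cg^p\one\{g\ge6\eps\}$, and the lemma follows by summation.

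If $b_k>\bar b_k$, then $b$ stops at $k$, and $R_k(b)=\Gamma_k^+\ge m(g/3)/L$. Now let $b_k<\bar b_k$. Put $\nu=\lfloor\eta g^2/h^2\rfloor$ with a small constant $\eta\le1/L$, so that $k,\dots,k+\nu\in I^+$. Over these $\nu$ steps, each of $\phi^b$ and $\bar\phi$ has drift at most $L\eta g^2$ in absolute value, and a martingale part with variance at most $C\eta g^2$. By Doob's inequality, both stay within less than $g/6$ of their starting values with conditional probability at least $1/2$. On that event $\tau_k(b)>k+\nu$, and $-1\le\bar\phi_j<-g/6\le-\eps$ for $k\le j\le k+\nu$. By \eqref{Rk} and (A4),
\[
R_k(b)\ge c(\nu+1)\,g^{p-2}h(g\wedge h)\ge c\,g^{p-1}(g+h),
\]
because $\nu+1\ge\eta(1\vee g^2/h^2)$.
\end{proof}

The next lemma is the source of the improved rate. For the ordinary difference of payoffs, one expects the same bound with $h$ replaced by one.

\begin{lem}\label{var}
Under (A1)--(A3), $\E T(b,b')^2\le C\|b-b'\|(\|b-b'\|+h)$ for all $b,b'\in\BB$.
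\end{lem}

\begin{proof}
By symmetry it suffices to treat the part $T_1$ of \eqref{T} in which $b'$ stops and $b$ continues. Write $\phi=\phi^b$, $\tau_k=\tau_k(b)$ and $g_k=|b_k-b_k'|$. Let $A_k=\{b_k<\xi_k\le b_k'\}$ for $k\in I$, and $A_k=\emptyset$ otherwise. Then $T_1$ is a discrete stochastic integral:
\[
T_1=\sum_{j<K}H_j(Z_{j+1}-Z_j),\qquad H_j=h^2\sum_{k\le j}\frac{\one_{A_k}\one\{\tau_k>j\}}{g_k+h}.
\]
The integrand is adapted, and $\sum_ja_j\le2L$ by (A2). Separate the martingale part from the drift, and apply the Cauchy--Schwarz inequality to the latter. This gives
\begin{equation}\label{iso}
\E T_1^2\le C\E\sum_ja_jH_j^2 .
\end{equation}

We split $H$ according to the distance from the boundary. For $i\ge0$ put $y_i=2^ih$ and
\begin{gather*}
A_k^i=A_k\cap\{y_i\le\phi_k+h<2y_i\},\qquad \mu_i=h^2\sum_k\P(A_k^i),\\
O_j^i=h^2\sum_{k\le j}\one_{A_k^i}\one\{\tau_k>j\}.
\end{gather*}
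On $A_k$ we have $0<\phi_k\le g_k$, so $H_j\le\sum_iO_j^i/y_i$. On $A_k^i$ we have
\begin{equation}\label{green}
h^2\E_k\sum_{j=k}^{\tau_k-1}\one_{A_j^i}\le Cy_i^2,\qquad \E_k\sum_{j=k}^{\tau_k-1}a_j\le Cy_i .
\end{equation}
The first bound is Lemma~\ref{walk}(a). The second follows from (A2) and Lemma~\ref{walk}(c), with Lemma~\ref{walk}(b) at time $\tau_k\wedge(K-1)$ for the last step.

The second bound in \eqref{green} gives $\E\sum_ja_jO_j^i\le Cy_i\mu_i$. Next, $(O_j^i)^3$ is at most $6$ times the corresponding sum over $k_1\le k_2\le k_3\le j$. In that sum,
\[
\one\{\tau_{k_1}>j\}=\one\{\tau_{k_1}>k_2\}\,\one\{\tau_{k_2}>k_3\}\,\one\{\tau_{k_3}>j\}.
\]
Conditioning successively at $k_3$, $k_2$ and $k_1$, and using \eqref{green}, we get $\E\sum_ja_j(O_j^i)^3\le Cy_i^5\mu_i$.

To add the scales without losing a logarithm, we use that for $z_i\ge0$
\begin{equation}\label{interp}
\Big(\sum_iz_i\Big)^2\le128\sum_i\big(y_iz_i+z_i^3/y_i\big).
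\end{equation}
Indeed, let $z=\sum_iz_i$, and let $S$ be the sum on the right. The terms with $y_i\ge z$ contribute at most $S/z$ to $z$. By H\"older's inequality the others contribute at most $S^{1/3}(\sum_{y_i<z}y_i^{1/2})^{2/3}\le(16Sz)^{1/3}$. One of the two contributions is at least $z/2$, which proves \eqref{interp}.

Apply \eqref{interp} with $z_i=O_j^i/y_i$, and insert the result in \eqref{iso}. With (A3) we obtain
\[
\E T_1^2\le C\sum_iy_i\mu_i\le Ch^2\sum_{k\in I}\E\big[\one_{A_k}(g_k+h)\big]\le Ch^2\sum_{k\in I}\E\big[g_k(g_k+h)\big].
\]
Since $h^2|I|\le1$ and $p\ge2$, H\"older's inequality completes the proof.
\end{proof}

\begin{lem}\label{reg}
Assume (A1) and (A6). Let $b\in\BB$ and $g_k=|b_k-\bar b_k|+\eps$.
\begin{itemize}
\item[(a)] If $g_j\le r$ for all $j$, with $r$ constant, then $\E_kR_{k+1}(b)\le Cr^p$ for $0\le k<K$.
\item[(b)] Under the last two requirements of (ii), $R(b)\le C\max_k\E g_k^p$.
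\end{itemize}
\end{lem}

\begin{proof}
Write $\phi=\phi^b$. By (A6) and the monotonicity of $m$,
\begin{equation}\label{Lam}
\Lambda_j(b)\le L\,m(g_j)\one\{-g_j<\phi_j\le0\}+L\,|m(-g_j)|\,\one\{0<\phi_j<g_j\}.
\end{equation}

(a) Suppose that $r\ge h$. The first term of \eqref{Lam} occurs at most once in \eqref{Rk}, and it is at most $2Lr^p$. The second is at most $Lr^{p-2}h^2\one\{0<\phi_j<r\}$. By Lemma~\ref{walk}(a), it contributes at most $Cr^p$.

Suppose that $r<h$. Then $\Lambda_j(b)\le2Lr^{p-1}h\,\one\{|\phi_j|<r\}$. The density bound in (A1) gives $\E_{j-1}\Lambda_j(b)\le Cr^pe^{-|\phi_{j-1}|/(Lh)}$. Sum over $k<j\le\tau_{k+1}(b)$, and apply Lemma~\ref{walk}(a) with $y=Lh$ to the terms with $j>k+1$.

(b) Let $\phi_k>0$, and apply Lemma~\ref{walk} to $\phi_k,\phi_{k-1},\dots,\phi_0$ with $y=\sqrt{t_k}$. If $\phi_1,\dots,\phi_k$ are all positive, then either one of them exceeds $y$, or $h^2\sum_{j=1}^ke^{-\phi_j/y}\ge y^2/e$. By parts (a) and (b) of that lemma,
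\[
\P(\tau_1(b)\ge k\mid X_k,\dots,X_K)\le Ct_k^{-1/2}(\phi_k+h)\qquad\text{on }\{\phi_k>0\}.
\]
For $k\ge2$, integrate the same bound at date $k-1$ against the density of one reversed step. On $\{\phi_k\le0\}$ this bounds the conditional probability by $Ct_k^{-1/2}he^{-|\phi_k|/(Lh)}$. Multiply by \eqref{Lam}, and integrate over $\xi_k$ given $U_k$. For $k\ge2$ this gives
\begin{align*}
\E\big[\Lambda_k(b)\one\{\tau_1(b)\ge k\}\big]&\le Ct_k^{-1/2}\E\big[g_k^{p-1}(g_k+h)\,h\,(g_k\wedge h)\big]\\
&\le Ct_k^{-1/2}h^2\E g_k^p .
\end{align*}
For $k=1$, \eqref{Lam} and the density bound give $\E\Lambda_1(b)\le C\E g_1^p$. It remains to note that $h^2\sum_{k=1}^Kt_k^{-1/2}\le2$.
\end{proof}

The last lemma shows that no choice of date serves two different boundaries, even if the whole path is known.

\begin{lem}\label{two}
Let $\xi$ be the walk of Section~\ref{prooflower}, and let $\beta\in[0,1]$, $0<\delta\le1/4$ and $a>0$. Suppose that two processes satisfy, for $t_k\le3/4$,
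\[
\Gamma_k'\ge a\,m(\delta)\ \text{ if }\xi_k\ge\beta-\delta/2,\qquad \Gamma_k''\le a\,m(-\delta)\ \text{ if }\xi_k\le\beta+\delta/2 .
\]
Then $\E\min_{1\le k\le K}\big[(\Gamma_k')^++\sum_{1\le j<k}(\Gamma_j'')^-\big]\ge ca\delta^p$.
\end{lem}

\begin{proof}
Let $\sigma$ be the first $k\ge0$ with $\xi_k\le\beta+\delta/4$. We have $1\le\sigma\le K/2$ whenever $\xi_0\in(\beta+1/4,\beta+1)$ and $\xi_{\lfloor K/2\rfloor}-\xi_0\le-1$. This event has positive probability for each $K$, and by the central limit theorem the probability is bounded below uniformly in $K$.

Given $\sigma\ge1$, the overshoot is exponential with mean $h$ and independent of $\sigma$. It is at most $\delta/2$ with probability at least $c\delta/(\delta+h)$. Put $\nu=\lfloor\delta^2/(64h^2)\rfloor$. By Kolmogorov's inequality, the walk then stays within $\delta/4$ of $\xi_\sigma$ for $\nu$ further steps with probability at least $1/2$.

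Suppose that all three events occur. Then $t_{\sigma+\nu}\le3/4$. For $k\le\sigma+\nu$ the bracket is at least $a\,m(\delta)$. For $k>\sigma+\nu$ it is at least $(\nu+1)a|m(-\delta)|\ge ca\,m(\delta)$. The claim follows, because $m(\delta)\delta/(\delta+h)=\delta^p$.
\end{proof}

\end{document}
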